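# Asynchronous Nested Decomposition Can Be Doubly Exponential Even If No Cut Is Deleted

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct $T$-stage stochastic linear programs with $O(T^3)$ variables and constraints and $O(T)$-bit integer data. On them, asynchronous nested decomposition with linear subproblems, basic cuts and no cut deletion can produce more than $2^{2^{T-4}}$ first-stage solutions. All delays in this run are bounded, and no tie is ever broken. Another order of processing solves the same problem with polynomially many subproblems. With quadratic regularizing terms the bound still holds for large $T$, provided that two branches of the tree may be delayed without limit. The examples rely on feasibility cuts.

## 1 Introduction

The purpose of this paper is to show how long an asynchronous decomposition method can work on a multistage stochastic linear program of the following form.

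Let $\mathcal N$ be the node set of a scenario tree with $T$ levels, let $\pi(n)$ be the predecessor of node $n$, and let $\bar p_n$ be the probability of $n$. The problem is

$$\text{minimize}\quad \sum_{n\in\mathcal N}\bar p_n c_n^*x_n \tag{1.1}$$

$$D_nx_{\pi(n)}+H_nx_n=b_n,\qquad x_n\ge0,\qquad n\in\mathcal N. \tag{1.2}$$

Nested decomposition [3] gives each node a subproblem, which sends trial points down the tree and cuts up the tree. Ruszczyński [13] added quadratic regularizing terms, deleted inactive cuts, and proved finite termination when the subproblems are processed asynchronously. The journal version [14] admits linear subproblems as well. The proof in [13] counts the possible cuts level by level, and the resulting number is doubly exponential in $T$. The number of bases of (1.1)–(1.2), however, is only singly exponential in the number of variables. One might therefore expect a much better bound, at least if no cut is forgotten and no subproblem is neglected for long.

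Earlier work falls into three groups, none of which settles this question.

The first group compares orders of processing by experiment [4,6].

The second establishes convergence of asynchronous methods with a single master problem [8,11].

The third counts iterations of synchronous methods. It includes the two-stage estimates of [5], the exponential example for Kelley's method in [12, Section 3.3.2], and the bounds for dual dynamic programming in [9,10,15]. The closest lower bound is that of Zhang and Sun [15]. For convex problems with state dimension $d$ and accuracy $\epsilon$ it grows like $(T/8\epsilon)^{d/2-1}$. We know of no published lower bound for nested decomposition that exceeds a single exponential in the size of the linear program.

We prove two such bounds. The first concerns linear subproblems. On a tree with $O(T^2)$ nodes, and a linear program with $2^{O(T^3)}$ bases, the first-stage solution can change more than $2^{2^{T-4}}$ times. Every cut is kept, and every branch of the tree examines at least one of any five consecutive first-stage solutions. All solutions and all basic cuts in this run are uniquely determined, so only the timing is chosen adversely. The second bound is the same for the regularized subproblems of [13], again without deletion, but it requires two branches to be delayed.

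The construction borrows two familiar ideas. One is repeated squaring. The other is that a polygon with many sides can be a projection of a polyhedron with few facets [1,2]. We combine them with a mechanism by which a node acquires several independent copies of a family of cuts from one successor. The size of the family can then be squared at every stage.

Section 2 fixes the model and outlines the example. In Section 3 we determine the cuts generated below the root. Section 4 describes the root and the order of the tasks, and Section 5 proves the bounds.

## 2 Outline of the construction

We use the communication scheme of [13]. When node $n$ is *activated*, it reads its predecessor's solution from $BOX(\pi(n))$, takes a cut from $PIPE(n)$ if there is one, and solves its subproblem. If the subproblem is consistent, the node writes the solution into $BOX(n)$ and sends an objective cut to $PIPE(\pi(n))$. Otherwise it clears $BOX(n)$ and sends a feasibility cut.

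A task may be interrupted between computing a cut and sending it. We then say that it *holds* the cut. Pipes of capacity one will suffice.

In the *linear method* a subproblem minimizes the cost of the node plus the cutting plane model of its future cost. The *regularized method* adds $\frac12\|x_n-\xi_n\|^2$ at all nodes above the last level, with $\xi_n=0$ at the start. We adopt two conventions.

**(C1)** No cut is deleted.

**(C2)** Cuts are *basic*. An objective cut comes from a vertex of the dual feasible set. A feasibility cut comes from a minimal set of inequalities that is inconsistent with the equations of the subproblem. Such a set determines the cut up to a positive factor [7].

The dual simplex method satisfies (C2). So does the active set scheme of [13, Section 3] when it keeps the equations active. We call a feasibility cut *forced* if (C2) leaves no other choice.

**Definition 1** *An* iteration *is a maximal period during which the root solution does not change. A* branch *is the subtree of a successor of the root. A branch is* swept *if, within one iteration, its nodes are activated from the top downwards, omitting only the descendants of nodes found inconsistent.*

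**Definition 2** *A run has* bounded delays *if every branch is swept in at least one of any five consecutive iterations, and every cut is received by the end of the iteration following its computation.*

We describe the example with free variables and inequalities. The form (1.2) is obtained by adding slacks, splitting free variables, and extending short paths by trivial nodes. Uniqueness of solutions refers to the variables before splitting. The scenario probabilities are arbitrary positive numbers.

Only the root has a nonzero cost, and all initial objective cuts are zero. Below the root, the dual feasible set is then a product of simplices, for the zero cuts, and a cone. Hence every basic objective cut is zero. Whenever one is sent, we activate the ancestors of the sender in turn to absorb it. In our runs they will already have solved their current subproblems, so their solutions do not change. From now on, "cut" means feasibility cut.

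Let $K=T-4\ge3$ and put

$$h_k=2^{-2^k},\qquad \varepsilon=h_{K+1},\qquad C=2^{K+5}.$$

Thus $h_{k+1}=h_k^2$. The run passes through *phases* $p=1,\dots,P$. First come $2K+7$ *preliminary phases*. They are followed by four *working phases* for each *level* $k=3,\dots,K$, and by the last phase $P$.

The root announces phase $p$ by making a vector $e=(e_1,\dots,e_P)$ equal to the $p$-th unit vector. The other nodes copy $e$ from their predecessors by equations. A right-hand side that depends on the phase is therefore a linear form in $e$. When phase $p$ ends, the root receives cuts that enforce $e_p=0$, so we omit from all cuts the terms belonging to finished phases.

The tree has three ingredients. *Squaring paths* supply equations with coefficients $h_k$, which are too long to appear in the data. Two *grid paths* turn families of about $1/h_{k-1}$ cuts into families of about $1/h_k$ cuts. The root requests the members of these families one by one, alternating between the two grid paths.

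## 3 Cuts

We shall repeatedly use the following test.

**Lemma 1** *Let $S$ be a set of inequalities of a subproblem that is inconsistent with its equations. Suppose that removing any one member of $S$ makes the whole subproblem consistent. Then the cut derived from $S$ is forced.*

*Proof.* Every inconsistent set must contain each member of $S$, so $S$ is the only minimal one. ∎

*Squaring paths.* Let $X$ and $Y$ be linear forms in the variables of some node, called the host. A squaring path of order $k$ for $(X,Y)$ consists of nodes $G_k,\dots,G_1$, with $G_k$ a successor of the host. Node $G_i$ has variables $u,v,w$ and constraints

$$u\ge X_1+e_{2i-1},\quad u\ge X_2+e_{2i},\quad w\le Y_1+e_{2i},\quad w\le Y_2+e_{2i-1}, \tag{3.1}$$

$$|u|,\ |v|,\ |w|\le 2(e_{2i-1}+e_{2i}). \tag{3.2}$$

For $i=k$ the inputs are $(X_1,Y_1)=(X,Y)$ and $(X_2,Y_2)=(-X,-Y)$. For $i<k$ they are the pairs $(u,v)$ and $(v,w)$ of $G_{i+1}$. Node $G_1$ also has the constraints $v\ge h_0u$ and $w\ge h_0v$.

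**Lemma 2** *Suppose that the path is swept once in each preliminary phase, with $X=Y=0$, and that each cut is received at the beginning of the next phase. Then all its cuts are forced, and each consistent subproblem has the single solution $u=v=w=0$. The host receives two cuts, which hold at $X=Y=0$ from their receipt onwards. After phase $2k$ they read $Y=h_kX$, and sweeps with $X=Y=0$ produce no further cuts.*

*Proof.* Before phase $2i-1$, (3.2) fixes the variables of $G_i$ at zero. Assume inductively that from phase $2i-1$ on, $G_i$ has the inequalities $v\ge hu$ and $w\ge hv$, where $h=h_{i-1}$. Its inputs are zero. In phase $2i-1$ its subproblem therefore contains the inconsistent set

$$u\ge1,\qquad v\ge hu,\qquad w\ge hv,\qquad w\le0.$$

When one of these four inequalities is removed, the whole subproblem is satisfied by $(0,0,0)$, $(1,0,0)$, $(1,h,0)$ and $(1,h,h^2)$, respectively. By Lemma 1 the cut

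$$h_i(X_1+e_{2i-1})\le Y_1+e_{2i}$$

is forced. In phase $2i$ we obtain $h_i(X_2+e_{2i})\le Y_2$ in the same way.

Each cut holds at zero inputs in all phases after its own. After phase $2i$ the two cuts read $Y_1\ge h_iX_1$ and $Y_2\ge h_iX_2$. This continues the induction and, for $i=k$, gives the equation. In these later phases zero is again the only solution at $G_i$. ∎

We shall say that the equation $Y=h_kX$ is *supplied* to the host.

*Grid paths.* We identify a polynomial of degree at most two with its coefficient vector in the basis

$$(1-\lambda)^2,\qquad \lambda(1-\lambda),\qquad \lambda^2 .$$

Inequalities between polynomials are understood coefficientwise, and scalars stand for constant polynomials. The value $y(\lambda)$ at $\lambda\in[0,1]$ is a nonnegative combination of the coefficients of $y$. If $\lambda$ is a multiple of $h_k$, every nonzero weight in this combination is at least $h_k^2$.

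With $\kappa(y)=-y''/2$ we have the identity

$$y\big((1-\mu)\alpha+\mu\beta\big)=(1-\mu)y(\alpha)+\mu y(\beta)+\mu(1-\mu)(\beta-\alpha)^2\kappa(y). \tag{3.3}$$

For $r=1,\dots,4$ define the grid

$$\Lambda_k^r=\{jh_k\in[0,1]:\ j\equiv r \pmod 2\}.$$

A grid path consists of nodes $N_K,\dots,N_2$, with $N_K$ a successor of the root. The root provides a polynomial $q$, which all nodes of the path copy by equations. In addition, $N_k$ has four polynomial variables $y^1,\dots,y^4$, called *registers*, and scalar variables $a,b,d,\delta$. The equation $\delta=h_k^2d$ is supplied to $N_k$ by a squaring path of order $k+1$.

For $k\ge3$ each register $r$ of $N_k$ is assigned its own phase of level $k$, denoted by $\langle k,r\rangle$. There are four kinds of constraints.

(i) If $k\ge3$, then for each $r$

$$-\theta\le y^r-q\le\theta, \tag{3.4}$$

where $\theta=0$ in phase $\langle k,r\rangle$ and $\theta=2$ otherwise.

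(ii) If $k<K$, then for each $r$ let $\hat y$ be register $r$ of $N_{k+1}$, and let $r'\in\{3,4\}$ have the parity of $r$. We require

$$\begin{gathered}y^2\ge\hat y-a-g,\qquad y^1\ge\hat y-b-g,\qquad d\ge\kappa(\hat y)-g,\\ y^{r'}\ge a(1-\lambda)+b\lambda+\delta\lambda(1-\lambda)-g .\end{gathered} \tag{3.5}$$

Here $g=0$ in phase $\langle k+1,r\rangle$ and in all working phases of level greater than $k+1$. Otherwise $g=2$.

(iii) In the phases of level $k+1$, the scalars and all register coefficients lie in $[-2,2]$. So do the coefficients of $y^r$ in phase $\langle k,r\rangle$. In all other cases these variables are bounded above and below by zero.

(iv) Node $N_2$ has the constraints $y^r(\lambda)\le0$ for all $r$ and all $\lambda\in\Lambda_2^r$.

A *grid cut* of $N_k$ is an inequality $y^r(\lambda)\le\gamma$ with $\lambda\in\Lambda_k^r$ and a phase-dependent right-hand side such that

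$$0\le\gamma\le5(2^{k-2}-1),$$

with $\gamma=0$ in phase $\langle k,r\rangle$ and in all working phases of higher level. Node $N_k$ is *complete* if it has exactly one grid cut for each register and each point of the corresponding grid. By (iv), $N_2$ is complete from the start.

In a phase of level $k$ the path will be shown only the polynomials

$$Q_j(\lambda)=\varepsilon(\lambda-jh_k)\big((j+3)h_k-\lambda\big). \tag{3.6}$$

**Lemma 3** *In phase $\langle k,r\rangle$ let $q=Q_j$, where $\lambda^*=(j+2)h_k\in\Lambda_k^r$. Suppose that $N_{k-1}$ is complete. Suppose also that, apart from the supplied equations, all cuts on the path come from applications of this lemma in earlier phases, or in this phase with smaller $j$.*

*Then in a sweep each of $N_K,\dots,N_k$ has a single feasible point, at which $d=\delta=0$. Node $N_{k-1}$ is inconsistent and is forced to return a grid cut for register $r$ of $N_k$ at $\lambda^*$.*

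*As this cut is passed upwards, $N_k,\dots,N_K$ become inconsistent in turn, and each is forced to return*

$$q(\lambda^*)\le\gamma', \tag{3.7}$$

*where $\gamma'=0$ in the current phase and $2\le\gamma'\le2^{K+1}$ in all later phases.*

*Proof.* Write $h=h_{k-1}\le1/16$, so that $h_k=h^2$. The coefficients of $Q_j$ are at most $2\varepsilon$ in absolute value, and $\varepsilon\le2^{-16}$. Moreover,

$$\kappa(Q_j)=\varepsilon,\qquad \max Q_j=\tfrac94\varepsilon h^4,\qquad Q_j(\lambda^*)=2\varepsilon h^4,$$

and $\lambda^*$ is the only point of $\Lambda_k^r$ at which $Q_j$ is positive.

At $N_K,\dots,N_k$, constraints (i) and (iii) leave one candidate: register $r$ of $N_k$ equals $Q_j$, and all other registers and scalars vanish. This point satisfies (3.5), because $g=2$ at these nodes. It satisfies the cuts of the current phase, because $Q_j(\lambda)\le0$ for $\lambda\le jh_k$. Older grid cuts concern zero registers, and older cuts (3.7) have right-hand sides of at least 2. Hence the candidate is feasible.

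Consider now $N_{k-1}$. Its grid cuts have zero right-hand sides, and the block (3.5) for $r$ has $g=0$ and $\hat y=Q_j$. Choose

$$\alpha\in\Lambda_{k-1}^2,\qquad\beta\in\Lambda_{k-1}^1,\qquad\mu\in\Lambda_{k-1}^r.$$

Evaluate the three polynomial inequalities of (3.5) at $\alpha$, $\beta$ and $\mu$, and combine each with the corresponding grid cut. Add the results with weights $1-\mu$, $\mu$ and $1$. Then eliminate $\delta$ and $d$ by means of $\delta\ge h^2d$ and $d\ge\kappa(\hat y)-g$. We obtain

$$\begin{aligned}&(1-\mu)\hat y(\alpha)+\mu\hat y(\beta)+\mu(1-\mu)h^2\kappa(\hat y)\\&\qquad\le(1-\mu)\gamma_\alpha+\mu\gamma_\beta+\gamma_\mu+\big(2+\mu(1-\mu)h^2\big)g,\end{aligned} \tag{3.8}$$

where $\gamma_\alpha,\gamma_\beta,\gamma_\mu$ are the right-hand sides of the three grid cuts. The right side of (3.8) is nonnegative and at most

$$10(2^{k-3}-1)+5=5(2^{k-2}-1).$$

It vanishes in phase $\langle k,r\rangle$ and in all working phases of higher level.

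Let us find the triples for which (3.8) is violated. Put $\lambda=\alpha+\mu(\beta-\alpha)$. Since $\alpha/h^2$ is even and $(\beta-\alpha)/h$ is odd, $\lambda\in\Lambda_k^r$. By (3.3), the left side of (3.8) at $\hat y=Q_j$ equals

$$Q_j(\lambda)-\varepsilon\mu(1-\mu)\big((\beta-\alpha)^2-h^2\big).$$

If $0<\mu<1$ and $|\beta-\alpha|\ge3h$, the subtracted term is at least $4\varepsilon h^3>\max Q_j$. In all other cases it is zero. Thus (3.8) is violated exactly when $\lambda=\lambda^*$ and either $\mu\in\{0,1\}$ or $|\beta-\alpha|=h$.

There is exactly one such combination of constraints. If $\lambda^*$ is not a multiple of $h$, then $\alpha$ and $\beta$ are the two multiples enclosing it, and $\mu=|\lambda^*-\alpha|/h$, which lies in $\Lambda_{k-1}^r$. If $\lambda^*$ is a multiple of $h$, then $r$ is even. According to the parity of $\lambda^*/h$, we have either $\mu=0$, $\alpha=\lambda^*$ or $\mu=1$, $\beta=\lambda^*$, and the remaining point has zero weight.

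In each case (3.3) shows that the left side of (3.8) is $\hat y(\lambda^*)$ identically in $\hat y$. The violated inequality is therefore a grid cut.

To see that it is forced, let $S$ be the set of scalar inequalities that enter it with positive weight. All these weights are at least $h^4$. Relax any one member of $S$ by $2\varepsilon$. This removes the violation $2\varepsilon h^4$, and it can only weaken the other inequalities (3.8), so all of them now hold.

We construct a solution of the relaxed subproblem. Put $d$ and $\delta$ at their lower bounds from the block for $r$ and from $\delta\ge h^2d$. Put $y^2$ and $y^1$ at their lower bounds in that block, with $a$ and $b$ the least numbers for which the grid cuts of these two registers hold. Put $y^{r'}$ at its lower bound in the block, and the remaining register at zero.

The grid cut for $y^{r'}$ at any $\mu$ now coincides with a relaxed inequality (3.8), namely the one whose $\alpha$ and $\beta$ determine $a$ and $b$. It therefore holds. We also have $\delta\le h^2d$, and the zero register satisfies its grid cuts. All the chosen values are at most $20\varepsilon$ in absolute value. They satisfy the remaining constraints, each of which has a margin of at least 2 at the origin. By Lemma 1 the cut is forced.

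When $N_k$ receives this cut, it is inconsistent with those coefficient inequalities of $y^r\ge q-\theta$ that have positive weight at $\lambda^*$. Removing the new cut restores consistency. If instead one of these coefficient inequalities is removed, we lower that coefficient by $2\varepsilon$. This lowers $y^r(\lambda^*)$ by at least $2\varepsilon h_k^2=Q_j(\lambda^*)$ and violates no other constraint. Hence (3.7) is forced, with $\gamma'=\gamma+\theta$, and the stated bounds on $\gamma'$ follow.

At each higher node, (3.7) alone is inconsistent with the copying equations, and the subproblem is consistent without it. It is passed on unchanged. ∎

## 4 The root and the order of tasks

The root has two grid paths, numbered $\sigma=0,1$, with polynomials $q_0$ and $q_1$. The four phases of each level are assigned to the registers in the order $1,2,3,4$ on path 0 and in the order $2,1,4,3$ on path 1. In every working phase, one path thus deals with an even grid and the other with an odd grid. We denote by $\sigma(j)$ the path whose grid has the parity of $j$.

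The root chooses a mixture of *modes*. Each working phase $p$ has two modes, $(p,0)$ and $(p,1)$, and every other phase has one. The modes have weights $m\ge0$ that sum to one, and $e_p$ is the total weight of the modes of phase $p$. The polynomials $q_0,q_1$ and the cost $F$ are the weighted sums of their values in the individual modes.

In the mode of a non-working phase $p$ we set $q_0=q_1=0$ and $F=Cp$. A mode $(p,\sigma)$ of level $k$ has two parameters $s,z\in[-4,4]$. With $h=h_k$, its values are

$$q_\sigma(\lambda)=\varepsilon\big((2s+5h)\lambda-\lambda^2-z\big),\qquad q_{1-\sigma}(\lambda)=\lambda-s,\qquad F=Cp+s+\varepsilon z. \tag{4.1}$$

For each working phase and $i=-3,-2,-1$, let $R_i$ be the contribution of its two modes to $q_{\sigma(i)}(ih)$. The inequalities $R_{-3}\le0$ and $R_{-2}\le0$ are constraints of the root. The inequality $R_{-1}\le0$ is the only constraint of a separate successor of the root, the *starter* of the phase. Each mode except that of phase $P$ also has a *switch*, a successor of the root whose only constraint is $m\le0$.

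To write all this with small coefficients, we give each working mode, besides its weight $m$, variables representing

$$ms,\quad mz,\quad hm,\quad \varepsilon m,\quad \varepsilon ms,\quad \varepsilon mz,\quad \varepsilon hm,\quad \varepsilon hms,\quad \varepsilon h^2m .$$

All are constrained to $[-4m,4m]$. Each of the last seven is $h$ or $\varepsilon$ times $m$ or an earlier variable. The corresponding equation is supplied by a squaring path, which we say *belongs* to the mode. In these variables $q_0,q_1$ and $R_{-3},R_{-2},R_{-1}$ have bounded integer coefficients. If a mode has weight zero, all paths belonging to it have zero inputs.

Fix a working phase $p$ of level $k$, and let $h=h_k$ and $M=1/h$. For $0\le i\le M$, write the cut (3.7) of path $\sigma(i)$ at the point $ih$ as $R_i\le0$. For $-2\le j\le M$, the root is in *state* $j$ if it has the following inequalities and no other cuts:

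- the supplied equations;
- the switch cuts, starter cuts and cuts (3.7) of the earlier phases;
- $R_i\le0$ for $-3\le i\le j$.

**Lemma 4** *In state $j$ the linear root subproblem has a unique solution. It gives weight one to the mode $(p,\sigma(j))$, with $s=(j-1)h$ and $z=j(j+3)h^2$. In particular, $q_{\sigma(j)}=Q_j$.*

*Proof.* At the stated point the two polynomials are $Q_j$ and $\lambda-(j-1)h$. Hence $R_i\le0$ for $i\le j$, with equality for $i=j-1$ and $i=j$. Both polynomials are less than 2 on $[0,1]$, so the older cuts (3.7) hold. The forms $R_{-3},R_{-2},R_{-1}$ of the other phases vanish. The point is thus feasible, with cost

$$F^*=Cp+(j-1)h+\varepsilon j(j+3)h^2 .$$

Consider the linear form

$$L=F+(1+2\varepsilon jh)R_{j-1}+R_j. \tag{4.2}$$

Both multipliers lie in $[\frac12,2]$, so $F\ge L$ at every feasible point. Modes of earlier phases have weight zero. We evaluate $L$ in the others.

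In mode $(p,\sigma(j))$, substitution of (4.1) cancels $s$ and $z$ and gives $L=F^*$.

In the other mode of phase $p$ we have $R_j=jh-s$, and the term with $R_{j-1}$ is at most $14\varepsilon$ in absolute value. Since $\varepsilon\le h/256$,

$$L\ge Cp+jh-18\varepsilon\ge F^*+h-20\varepsilon\ge F^*+h/2 .$$

In a mode of a later phase, $F\ge C(p+1)-5$, and both $R_{j-1}$ and $R_j$ are at least $-5-2^{K+1}$. Therefore

$$L\ge C(p+1)-5-3(5+2^{K+1})\ge F^*+1 .$$

A feasible point with $F\le F^*$ must consequently give all weight to $(p,\sigma(j))$ and satisfy $R_{j-1}=R_j=0$. These two equations determine $s$ and $z$. ∎

We can now specify the order of the tasks. The run begins with a solution of the root subproblem.

*A preliminary phase*

**Step 1.** Deliver to the root the cuts that its successors hold from the previous phase.

**Step 2.** Sweep all branches. A cut held from the previous phase is sent just before its recipient is activated. All new cuts are held.

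**Step 3.** Deliver the cut of the switch of this phase.

*State $j$ of a working phase*

**Step 1.** Sweep the squaring paths of the root that do not belong to the current mode. Sweep all starters and switches, except the switch of the current mode and any switch already holding a cut. A new cut is held.

**Step 2.** If $j\le M-2$, sweep grid path $\sigma(j)$ together with its squaring paths, activating $N_{k-1}$ last. Pass the cut upwards until $N_K$ holds it. If $j\ge M-1$, activate the switch of the current mode instead, and let it hold its cut.

**Step 3.** If $j<M$, deliver $R_{j+1}\le0$ to the root. If $j=M$, deliver the two held switch cuts, the older one first.

The current mode alternates with $j$. Its switch and its squaring paths therefore work in every second iteration, but until the end of the phase they look at the root only when their mode has weight zero.

## 5 Length of the run

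**Lemma 5** *In the linear method, the order of Section 4 passes through all preliminary phases and then through the states $-2,\dots,M$ of every working phase. Throughout, the delays are bounded, all consistent subproblems have unique solutions, and all cuts are forced.*

*Proof.* In a preliminary phase $p$ the earlier modes have been switched off. Every later mode costs at least $C(p+1)-8$ per unit weight, whether or not its equations have been supplied. The unique root solution therefore gives weight one to phase $p$. By (iii), all registers and scalars on the grid paths vanish. Thus Lemma 2 applies to every squaring path, and the only other inconsistent node is the current switch. After the preliminary phases all equations have been supplied, and the root is in state $-2$ of the first working phase.

Consider a working phase of level $k$, and assume that $N_{k-1}$ is complete on both grid paths. In each state the root solution is given by Lemma 4. The squaring paths swept in Step 1 have zero inputs, and the switches swept there are consistent. A starter is inconsistent only in state $-2$ of its own phase, where $R_{-1}=2h$. Its cut leads to state $-1$.

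For $j\le M-2$, Lemmas 3 and 4 show that Step 2 produces $R_{j+2}\le0$. This cut is delivered at the end of state $j+1$, which frees the path for its next sweep in state $j+2$. The root thus reaches state $M$. The older switch cut then leaves its solution unchanged, and the newer one starts the next phase.

During the phase, $N_k$ has received on each path exactly one grid cut for every point of the grid of the assigned register. After four phases $N_k$ is complete, and the induction continues.

It remains to check the delays. No cut is held beyond the iteration following its computation. Squaring paths of the root, starters and switches never miss two consecutive iterations. Within a phase, a grid path is swept in every second state up to $M-2$. At a change of phase it misses at most the states $M-2,M-1,M$ and the next state $-2$. ∎

We are now in a position to prove the lower bounds.

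**Theorem 1** *For every $T\ge7$ there is a feasible and bounded problem (1.1)–(1.2) with $T$ stages, $O(T^2)$ nodes, $O(T)$ variables and constraints per node, and integer constraint and cost data of $O(T)$ bits, on which the linear method with (C1) and (C2) has the following two runs.*

*(a) One run begins with more than $2^{2^{T-4}}$ iterations, over which the optimal value of the root subproblem strictly increases. During these iterations the delays are bounded, all consistent subproblems have unique solutions, and all feasibility cuts are forced.*

*(b) The other run terminates after solving a number of subproblems polynomial in $T$.*

*Proof.* There are $O(K)$ modes, phases and paths. Every node lies at most $K+3$ arcs below the root. This gives the bounds on size, and the root constraints make the problem bounded. Giving weight one to phase $P$ and setting all variables other than the copies of $e$ to zero satisfies every constraint.

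By Lemma 5, a single phase of level $K$ contains $2^{2^K}+3$ iterations. Each ends when the unique root solution is cut off, so the optimal value increases. This proves (a).

For (b), activate only the switches and the root until no switch is inconsistent. Each cut removes a mode, so after $O(K)$ cuts all weight is on phase $P$. One sweep of all branches then finds every node consistent. Optimality is reported from the bottom of the tree upwards, and the method stops. ∎

**Theorem 2** *For all sufficiently large $T$, Theorem 1 also holds for the regularized method with (C1) and (C2), with one exception: in (a), two branches are not swept during the working phases.*

*Proof.* We scale down the working phases until the quadratic term no longer affects the solution. Let $\eta=h_{K+3}=\varepsilon^4$, and let $W$ be the total weight of the working modes. Add a root variable $t\ge0$ with cost $C(P-1)$, and replace the normalization of the weights by

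$$t+\sum_{\text{non-working modes}}m=1.$$

Add a switch for $t$, and a squaring path that supplies $W=\eta t$. These are the two exceptional branches, and we sweep them only in the preliminary phases.

The root is activated only to take a cut, so its regularizing point remains zero. After slacks and splitting are eliminated, its regularizing term is a convex quadratic form $V$: half the sum of the squares of the variables and of the slacks of its own constraints. Write $\tilde F=F+C(P-1)t$ for the new cost.

In a preliminary phase $p$, let $x^*$ be the point with $e_p=1$ and all other variables zero. Every feasible $x$ satisfies

$$\tilde F(x)-\tilde F(x^*)\ge C(1-e_p),\qquad V(x)-V(x^*)\ge-(1-e_p).$$

Hence $x^*$ is still the solution, and these phases run as before.

In state $j$ of a working phase, let $x^*$ consist of $t=1$ and $\eta$ times the point of Lemma 4. For a feasible $x$ we have $t=1-e_P$ and $W=\eta(1-e_P)$. Let $W'$ be the weight of the working modes other than $(p,\sigma(j))$, and put

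$$\Delta=e_P+W'+|R_{j-1}|+|R_j|.$$

In the last mode, the form (4.2) is at least $CP-3\cdot2^{K+1}$. Together with the estimates for the working modes in Lemma 4, this gives

$$\begin{aligned}\tilde F(x)-\tilde F(x^*)&\ge(C-3\cdot2^{K+1}-\eta F^*)e_P+\tfrac h2W'+\tfrac12\big(|R_{j-1}|+|R_j|\big)\\&\ge e_P+\tfrac h2\Delta .\end{aligned} \tag{5.1}$$

Next we estimate $x-x^*$. The variables of the other modes are $O(\Delta)$, and the weight of the current mode differs from $\eta$ by $O(\Delta)$. The other modes contribute $O(2^K\Delta)$ to $R_{j-1}$ and $R_j$. By (4.1), $R_{j-1}$ therefore determines $ms$ to within $O(2^K\Delta)$, and $R_j$ then determines $mz$ to within $O(2^K\Delta/\varepsilon)$. Thus

$$\|x-x^*\|_\infty=O(2^K\Delta/\varepsilon).$$

The gradient of $V$ at $x^*$ has the entry 1 for $t$, and its other $O(K)$ entries are $O(\eta)$. By convexity,

$$V(x)-V(x^*)\ge-e_P-O(K2^K\varepsilon^3)\,\Delta. \tag{5.2}$$

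Since $h\ge\varepsilon$, the sum of the right sides of (5.1) and (5.2) is nonnegative for large $K$. So $x^*$ solves the regularized subproblem, and it is the only solution by strict convexity.

All constraints below the root are homogeneous in the variables, including $e$. Scaling the trial point by $\eta$ therefore scales their feasible sets and preserves the minimal inconsistent sets. Every consistent subproblem below the root has a single feasible point, so its regularizing term is irrelevant. The rest of the proof of Lemma 5 now applies, and (a) follows.

For (b), we again serve the switches first, including the switch for $t$. The resulting point, with $e_P=1$, is also optimal for the linear root subproblem. Each regularizing point then moves at most once, no solution changes, and the method stops. ∎

## 6 Conclusions

The examples put two limits on improvements of the finite termination results of [13,14].

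- With linear subproblems, keeping all cuts, bounding the delays and excluding ties do not together give a singly exponential bound.
- With regularized subproblems and all cuts kept, an unrestricted order of processing can turn polynomial work into doubly exponential work on the same problem.

In our problems a basic cut is determined by $O(T)$ constraints and cuts of one node. The counting argument of [13, Lemma 8] therefore allows at most $2^{2^{O(T\log T)}}$ different cuts in any run. The lower bounds match this up to a factor $O(\log T)$ in the top exponent.

The construction uses feasibility cuts, a branching tree and $O(T)$ variables per node. It does not decide the case of complete recourse, or that of regularized subproblems with bounded delays.

## References

[1] N. Amenta and G.M. Ziegler, Deformed products and maximal shadows of polytopes, *Contemporary Mathematics* 223 (1999) 57–90.

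[2] A. Ben-Tal and A. Nemirovski, On polyhedral approximations of the second-order cone, *Mathematics of Operations Research* 26 (2001) 193–205.

[3] J.R. Birge, Decomposition and partitioning methods for multistage stochastic linear programs, *Operations Research* 33 (1985) 989–1007.

[4] J.R. Birge, C.J. Donohue, D.F. Holmes and O.G. Svintsitski, A parallel implementation of the nested decomposition algorithm for multistage stochastic linear programs, *Mathematical Programming* 75 (1996) 327–352.

[5] J.R. Birge and F.V. Louveaux, A multicut algorithm for two-stage stochastic linear programs, *European Journal of Operational Research* 34 (1988) 384–392.

[6] H.I. Gassmann, MSLiP: a computer code for the multistage stochastic linear programming problem, *Mathematical Programming* 47 (1990) 407–423.

[7] J. Gleeson and J. Ryan, Identifying minimally infeasible subsystems of inequalities, *ORSA Journal on Computing* 2 (1990) 61–63.

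[8] F. Iutzeler, J. Malick and W. de Oliveira, Asynchronous level bundle methods, *Mathematical Programming* 184 (2020) 319–348.

[9] G. Lan, Complexity of stochastic dual dynamic programming, *Mathematical Programming* 191 (2022) 717–754.

[10] V. Leclère, SDDP has polynomial iteration complexity in the horizon, arXiv:2610.12713, 2026.

[11] J. Linderoth and S. Wright, Decomposition algorithms for stochastic programming on a computational grid, *Computational Optimization and Applications* 24 (2003) 207–250.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston 2004.

[13] A. Ruszczyński, Parallel decomposition of multistage stochastic programming problems, WP-88-094, IIASA, Laxenburg 1988.

[14] A. Ruszczyński, Parallel decomposition of multistage stochastic programming problems, *Mathematical Programming* 58 (1993) 201–228.

[15] S. Zhang and X.A. Sun, Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization, *Mathematical Programming* 196 (2022) 935–985; arXiv:1912.13278.
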